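\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand\R{{\mathbf{R}}}
\renewcommand\P{{\mathbf{P}}}
\newcommand\E{{\mathbf{E}}}
\newcommand\ii{{\mathbf{i}}}
\newcommand\one{{\mathbf{1}}}
\newcommand\eps{\varepsilon}
\newcommand\tr{\operatorname{tr}}
\newcommand\im{\operatorname{Im}}
\newcommand\HS{\mathrm{HS}}
\newcommand\CC{\mathcal{C}}
\newcommand\EE{\mathcal{E}}
\newcommand\GG{\mathcal{G}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Eigenvalue Clusters in Random Perturbations of Matrices of Arbitrary Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

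\begin{abstract}
Let $M_n=M+N_n$, where $M$ is deterministic and symmetric and $N_n$ is symmetric with i.i.d.\ entries on and above the diagonal. The gap bounds of Luh, Vogel and Yu for $M_n$ deteriorate as $\|M\|$ grows. We determine when this dependence can be removed. For random signs there is a threshold at $k=\sqrt{2\log_2 n}+O(1)$. Below it, a suitable $M$ brings $k+1$ eigenvalues arbitrarily close together with high probability. Above it, for every $M$, any $k+1$ eigenvalues are spread over a length at least $n^{-1-o(1)}$ with high probability. Once $k$ exceeds the threshold by a fixed factor, this length has the optimal order $k/\sqrt n$. For noise uniform on $q$ equally spaced values, the smallest gap has a high-probability lower bound independent of $M$ if and only if $q/\sqrt n\to\infty$. The proofs rest on tail bounds in which the probability depends on neither $M$ nor $n$.
\end{abstract}

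\maketitle

\section{Introduction}

Adding random noise to a symmetric matrix tends to separate its eigenvalues. For discrete Wigner matrices, simplicity of the spectrum was proved by Tao and Vu \cite{TVsimple}, and tail bounds for the gaps were obtained in \cite{NTV,Nguyen,CJMS,SW}. We consider $M_n=M+N_n$, where $M$ is a deterministic real symmetric $n\times n$ matrix and $N_n$ is a symmetric matrix whose entries on and above the diagonal are independent copies of a random variable $\xi$. Write $\lambda_1\le\dots\le\lambda_n$ for the eigenvalues of $M_n$ and
\[
\Delta_k=\min_{1\le i\le n-k}(\lambda_{i+k}-\lambda_i),\qquad 1\le k<n,
\]
so that $\Delta_1$ is the smallest gap.

Nguyen, Tao and Vu \cite{NTV} bounded $\Delta_1$ from below when $\|M\|$ is polynomial in $n$. Luh, Vogel and Yu \cite{LVY} allowed $\|M\|\le L$ with $\sqrt n\le L\le\exp(n^{1/16})$. For subgaussian $\xi$ and $\exp(-n^{2/15})\le\alpha<1$, their estimate reads\footnote{This is the form derived in \cite[Section 6]{LVY}. The statement in the introduction of \cite{LVY} omits the factor $n^2$. Theorem \ref{thm:signs}(a), compared with the case $\alpha=n^{-1/5}$, shows that some such factor is needed.}
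\[
\P\Big(\Delta_1\le n^{-1/2}\big(CL\alpha^{-1}n^{7/6}\big)^{-4\log(\alpha^{-1})/\log n}\Big)=O(n^2\alpha).
\]
The strongest improvement one could ask for is a bound in which $M$ does not appear. Gaussian noise does regularize the spectrum uniformly in $M$ \cite{APSSS}. For discrete noise, examples of Rudelson, of Tao and Vu, and of Jain, Sah and Sawhney show that the lower tail of the least singular value depends on the size of the shift (see \cite{TVsmooth,JSS}). Nguyen observed that large groups of eigenvalues are nevertheless separated.

\begin{theorem}[{\cite[Theorem 1.16]{Nguyen}}]\label{thm:nguyen}
Let $\xi$ be bounded with variance one. There are $c,c'>0$ such that, for every $M$ and every $k$ larger than a constant, a given interval of length $ck/\sqrt n$ contains at least $k$ eigenvalues of $M_n$ with probability at most $n^ke^{-c'k^2}$.
\end{theorem}

This is informative for $k\ge C\log n$, and the correct power of $n$ is left as a question in \cite{Nguyen}. To our knowledge it is the best previous bound of its kind for discrete noise and unrestricted $M$. The more recent gap estimates of \cite{CJMS,SW} require $M=0$ or $\|M\|=O(\sqrt n)$.

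In this paper we construct matrices $M$ for which the noise fails to break up a cluster, and we prove that no matrix is substantially worse. We begin with random signs. Here \emph{with high probability} means with probability $1-o(1)$ as $n\to\infty$, uniformly in $M$, $L$ and $k$.

\begin{theorem}\label{thm:signs}
Let $\xi$ be uniform on $\{-1,1\}$ and let $k_n=\sqrt{2\log_2n}$. There are absolute constants $C,c>0$ for which the following hold.
\begin{enumerate}[(a)]
\item If $1\le k\le k_n-2$ and $L\ge\sqrt n$, there is an $M$ with $\|M\|\le L$ such that $\Delta_k\le Cn^2/L$ with high probability.
\item If $L\ge\sqrt n$ and $\|M\|\le L$, then with high probability $\Delta_k\ge c/(L\sqrt n)$ for all $k\ge2$.
\item For every $M$, with high probability $\Delta_k\ge c/(n\sqrt{\log n})$ for all $k\ge k_n+C$.
\item For each fixed $\gamma>0$ there is an $\eps>0$ such that, for every $M$, with high probability $\Delta_k\ge\eps k/\sqrt n$ for all $k\ge(1+\gamma)k_n$.
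\end{enumerate}
\end{theorem}

Thus for $2\le k\le k_n-2$ the worst case of $\Delta_k$ is $1/L$ up to powers of $n$, however large $L$ is. A bounded number of steps later, the norm plays no role. The order $k/\sqrt n$ in (d) is optimal already for $M=0$, by the pigeonhole principle. For $k=1$, part (a) shows that the dependence on $L$ in \cite{LVY} cannot be removed, but we do not determine the power of $L$.

The results behind Theorem \ref{thm:signs} hold for general noise.

\begin{definition}
Throughout, $\xi$ has mean zero and variance one and is \emph{$K$-subgaussian}, meaning that $\P(|\xi|\ge t)\le2\exp(-t^2/K^2)$ for all $t>0$. Its \emph{concentration function} is
\[
\rho(t)=\sup_{y\in\R}\P(|\xi-y|\le t).
\]
In particular, $\rho(0)$ is the largest mass of an atom.
\end{definition}

The first is the construction.

\begin{proposition}\label{prop:example}
Suppose that $\P(\xi=a_0)=\rho(0)>0$, and put
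\[
p_k=\rho(0)^{k(k+1)/2}\sum_a\P(\xi=a)^{k+1}.
\]
For $1\le k<n$ and $L>2|a_0|k$ there is an $M$ with $\|M\|\le L$ such that
\[
\P\Big(\Delta_k\le\frac{8n(\|N_n\|+|a_0|k)^2}{L}\Big)\ge1-(1-p_k)^{\lfloor n/(k+1)\rfloor}.
\]
\end{proposition}

If $\xi$ is uniform on $q$ values, then $p_k=q^{-k(k+3)/2}$. Most of the paper is spent on the following two converses.

\begin{theorem}\label{thm:bounded}
Suppose in addition that $|\xi|\le K$. For every symmetric $M$, all $1\le i<i+k\le n$ and all $0<t\le1$,
\[
\P\Big(\lambda_{i+k}-\lambda_i\le\frac{t}{2kn}\Big)\le C^k\rho(t)^{k(k+3)/2},
\]
where $C$ depends only on $K$.
\end{theorem}

\begin{theorem}\label{thm:subgaussian}
For each $\theta\in(\rho(0),1)$ there are $\eps,C>0$, depending only on $\theta$ and the law of $\xi$, such that for every symmetric $M$ and all $1\le i<i+k\le n$,
\[
\P\Big(\lambda_{i+k}-\lambda_i\le\frac{\eps k}{\sqrt n}\Big)\le C\theta^{k^2/2}.
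\]
\end{theorem}

By Proposition \ref{prop:example}, the exponent $k(k+3)/2$ cannot be increased, and $\theta$ cannot be taken below $\rho(0)$. Summing Theorem \ref{thm:subgaussian} over $i$ replaces the factor $n^k$ of Theorem \ref{thm:nguyen} by $n$ and treats all intervals at once.

These results also determine how finely the noise must be discretized for the smallest gap itself to be bounded independently of $M$. The threshold is $\frac12\log_2n$ bits per entry.

\begin{corollary}\label{cor:bits}
Let $\xi$ be uniform on $q\ge2$ equally spaced values, normalized as above. If $1\le k<n$ and $0<\delta\le1/(2knq)$, then
\[
c_k\min\{1,nq^{-k(k+3)/2}\}\le\sup_M\P(\Delta_k\le\delta)\le C_k\min\{1,nq^{-k(k+3)/2}\},
\]
where $c_k,C_k>0$ depend only on $k$. In particular, for $q=q(n)$, there are $\delta_n>0$ with $\sup_M\P(\Delta_1\le\delta_n)\to0$ if and only if $q/\sqrt n\to\infty$.
\end{corollary}

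\section{Proof Strategy}\label{sec:strategy}

The construction uses the mechanism of the singular value examples in \cite{TVsmooth,JSS}: a large shift isolates a few entries of the noise. We isolate about $n/(k+1)$ blocks at different energies, which gives that many independent chances for a multiple eigenvalue.

For the converse, fix $i$, $k$ and $\delta>0$, and let
\[
\CC=\{\lambda_{i+k}-\lambda_i\le\delta\}.
\]
Orthonormal eigenbases are always chosen by a fixed measurable rule. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $M_n$ with indices $i,\dots,i+k$. For a set $J$ of $k$ coordinates, listed last, write
\begin{equation}\label{eq:block}
M_n=\begin{pmatrix}A&X\\X^\top&M_{JJ}+N_{JJ}\end{pmatrix},\qquad X=X_0+\Xi,
\end{equation}
where $X_0$ comes from $M$, and $\Xi$ and $N_{JJ}$ come from $N_n$. If $\CC$ holds and $\Pi_{JJ}$ is not too close to singular, the interlacing argument of \cite{TVsimple,NTV,LVY} imposes about $k^2/2$ constraints on $\Xi$ and $N_{JJ}$. These are unlikely to hold, whatever $A$ is.

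The difficulty lies in the choice of $J$. A union bound costs $n^k$. When $\|M\|=O(\sqrt n)$, delocalization of the eigenvectors lets one average over $J$ instead, but for general $M$ the eigenvectors may be concentrated on a few coordinates.

We average over $J$ with weights $\det\Pi_{JJ}$. These weights depend on the entries whose randomness we want to use, so we dominate them by weights $\omega_J$ that depend only on $A$. To do this, we bound $\Pi$ by the imaginary part of a resolvent, taken at a scale that sees about $\kappa$ eigenvalues. When $\kappa$ is a large multiple of $k$, the corresponding principal minor is very likely to be determined by $A$ up to a factor $C^k$. The weights $\omega_J$ have expected sum at most $(C\kappa/k)^k$, and this replaces $n^k$.

Minors of the imaginary part of the resolvent are the basis of Minami's estimate and its extensions \cite{Minami,GV}. Concentration of Schur complements is used to bound eigenvalue counts in \cite{ESY}. Our contribution is to combine them, at a scale chosen from $A$, into weights that require no information about $M$.

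Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $K$ and may change from line to line. We write $|v|$ for the Euclidean norm and $\ii=\sqrt{-1}$.

\section{Auxiliary Results}

\subsection{Concentration}
We use the standard bound \cite[Section 4.4]{Vershynin}
\begin{equation}\label{eq:opnorm}
\P(\|N_d\|\ge s)\le e^{-cs^2}\qquad\text{for }s\ge C\sqrt d.
\end{equation}
The normalization in the next lemma makes it uniform in the mean $X_0$.

\begin{lemma}\label{lem:concentration}
Let $X=X_0+\Xi$ be a real $m\times d$ matrix, where $X_0$ is deterministic and the entries of $\Xi$ are independent copies of $\xi$. Let $R$ be a deterministic complex symmetric matrix with $\|R\|\le1$ and $R^*R$ real. Suppose that $\psi\ge\max\{\|R\|_{\HS}^2,Cd\}$, and set $S=\psi I+X_0^\top R^*RX_0$. Then, with probability at least $1-e^{-c\psi}$,
\[
\big\|S^{-1/2}\big(X^\top RX-X_0^\top RX_0-(\tr R)I\big)S^{-1/2}\big\|\le\frac1{32}.
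\]
\end{lemma}

\begin{proof}
Call the matrix inside the norm $F$. Its real and imaginary parts are symmetric, so $\|F\|\le4\max_b|b^\top Fb|$, where $b$ runs over a $1/4$-net of the real unit sphere of size at most $9^d$. Fix $b$, and put $a=S^{-1/2}b$ and $y=\Xi a$. Then $\psi|a|^2+|RX_0a|^2=1$. The coordinates of $y$ are independent, centered and $C\psi^{-1/2}$-subgaussian, and
\[
b^\top Fb=2y^\top RX_0a+(y^\top Ry-\E\,y^\top Ry).
\]
Apply Hoeffding's inequality \cite[Theorem 2.6.3]{Vershynin} to the real and imaginary parts of the first term, and the Hanson--Wright inequality \cite{RVhw} to those of the second. This gives
\[
\P(|b^\top Fb|>1/128)\le4e^{-c\psi}+4\exp\Big(-c\min\Big\{\frac{\psi^2}{\|R\|_{\HS}^2},\frac{\psi}{\|R\|}\Big\}\Big)\le8e^{-c\psi}.
\]
Since $\psi\ge Cd$, a union bound over the net finishes the proof.
\end{proof}

\subsection{Anti-concentration}
We need a stable version of Odlyzko's bound \cite{Odlyzko} for the probability that a random vector lies in a subspace. The proof follows the method of Ball \cite{Ball} and of Rudelson and Vershynin \cite{RVsb}. The bound in \cite{RVsb} loses a constant factor per dimension, which would change our threshold.

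\begin{lemma}\label{lem:odlyzko}
For each $\theta\in(\rho(0),1)$ there is a $b>0$, depending only on $\theta$ and the law of $\xi$, with the following property. If $y,a_1,\dots,a_m\in\R^r$ and $\sum_ja_ja_j^\top=I$, and the $\xi_j$ are independent copies of $\xi$, then
\[
\E\exp\Big(-b\Big|y+\sum_j\xi_ja_j\Big|^2\Big)\le\theta^r.
\]
\end{lemma}

\begin{proof}
Let $U_l$ be a sum of $l$ independent copies of $\xi_1-\xi_2$. We claim that for large $b$,
\begin{equation}\label{eq:b}
\sup_{x\in\R}\E\,e^{-b(\xi-x)^2/2}\le\theta\qquad\text{and}\qquad\sup_{l\ge1}\E\,e^{-bU_l^2/(4l)}\le\theta.
\end{equation}
The first expectation is at most $\rho(t)+e^{-bt^2/2}$, and $\rho(t)\to\rho(0)$ as $t\to0$. For the second, choose $b_0$ with $(1+b_0)^{-1/2}<\theta$. By the central limit theorem and monotonicity in $b$, there is an $l_0$ such that the bound holds for all $l\ge l_0$ and $b\ge b_0$. For each $l<l_0$, the expectation tends to $\P(U_l=0)\le\rho(0)$ as $b\to\infty$. This proves \eqref{eq:b}.

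We now induct on $r$, the case $r=0$ being trivial, and discard any $a_j$ equal to zero. Suppose that some $|a_j|^2>1/2$. Split the squared norm into its components along $a_j$ and in $a_j^\perp$. Only the first depends on $\xi_j$, and integrating over $\xi_j$ gives a factor at most $\theta$. The induction hypothesis applies to the projections of the other vectors onto $a_j^\perp$.

Otherwise, let $l_j=\lfloor1/(2|a_j|^2)\rfloor\ge1$, so that $2l_j\le|a_j|^{-2}\le4l_j$. Let $\phi$ be the characteristic function of $\xi$, and let $g=(g_1,\dots,g_r)$ be a standard Gaussian vector. The geometric Brascamp--Lieb inequality \cite{Ball}, in its Gaussian form, states that
\[
\E\prod_jh_j\big(\langle g,a_j\rangle/|a_j|\big)^{|a_j|^2}\le\prod_j\big(\E\,h_j(g_1)\big)^{|a_j|^2}
\]
for nonnegative functions $h_j$. Since $e^{-b|u|^2}=\E\,e^{\ii\sqrt{2b}\langle g,u\rangle}$, the expectation in the lemma is at most
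\[
\E\prod_j\big|\phi(\sqrt{2b}\langle g,a_j\rangle)\big|
\le\prod_j\Big(\E\big|\phi(\sqrt{2b}|a_j|g_1)\big|^{2l_j}\Big)^{|a_j|^2}
=\prod_j\Big(\E\,e^{-b|a_j|^2U_{l_j}^2}\Big)^{|a_j|^2}.
\]
This is at most $\theta^r$, by \eqref{eq:b} and $\sum_j|a_j|^2=r$.
\end{proof}

The following theorem of Hal\'asz is used only for Theorem \ref{thm:signs}(b).

\begin{lemma}[{\cite[Theorem 1]{Halasz}}]\label{lem:halasz}
Let $a_1,\dots,a_m\in\R^r$ and $\sigma,\tau>0$. Suppose that for every unit vector $e$, at least $\tau m$ indices satisfy $|\langle a_j,e\rangle|\ge\sigma$. Then, for independent uniform signs $\xi_j$ and any $y\in\R^r$,
\[
\P\Big(\Big|y+\sum_j\xi_ja_j\Big|\le\sigma\Big)\le C(r,\tau)m^{-r/2}.
\]
\end{lemma}

\subsection{Sampling Lemma}
Let $V$ be the range of $\Pi$, which has dimension $k+1$. For an ordered tuple $J=(j_1,\dots,j_k)$ of distinct indices, let $\Pi_s$ be the orthogonal projection onto $\{v\in V:v_{j_1}=\dots=v_{j_s}=0\}$, with $\Pi_0=\Pi$. Put $\pi_s=|\Pi_{s-1}e_{j_s}|^2$. We call $J$ \emph{admissible} if $\Pi_{JJ}$ is invertible and
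\[
\|\Pi_{JJ}^{-1}\|\le2kn,\qquad\sum_{s=1}^k\frac{k+1-s}{\pi_s}\le4kn.
\]
The next lemma is a standard computation in volume sampling; compare \cite{HKPV,AB}.

\begin{lemma}\label{lem:sampling}
The sum of $\det\Pi_{JJ}$ over admissible ordered tuples $J$ is at least $(k+1)!/2$.
\end{lemma}

\begin{proof}
Choose the indices one at a time, taking $j_s=j$ with probability $|\Pi_{s-1}e_j|^2/(k+2-s)$. These probabilities sum to one because $\Pi_{s-1}$ has rank $k+2-s$. Gram--Schmidt applied to $\Pi e_{j_1},\dots,\Pi e_{j_k}$ gives $\det\Pi_{JJ}=\prod_s\pi_s$. Hence $J$ is chosen with probability $\det\Pi_{JJ}/(k+1)!$, and its entries are exchangeable.

By construction, $\E[(k+2-s)/\pi_s]\le n$. The last diagonal entry of $\Pi_{JJ}^{-1}$ is $1/\pi_k$, so exchangeability gives $\E\tr\Pi_{JJ}^{-1}\le kn/2$. By Markov's inequality, each of the two bounds defining admissibility fails with probability at most $1/4$.
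\end{proof}

\section{Structure of Resolvent Minors}\label{sec:weights}

In this section we construct the weights $\omega_J$. The event $\CC$ is not assumed, and the order of $J$ plays no role.

Fix $\kappa>0$ and a set $J$ of size $k$, and use the notation \eqref{eq:block}. Let $\mu$ be the $i$-th smallest eigenvalue of $A$, with unit eigenvector $w$. By Cauchy interlacing, $\mu\in[\lambda_i,\lambda_{i+k}]$. For $h>0$ set
\[
f_h(x)=\frac{h^2}{(x-\mu)^2+h^2}.
\]
The function $h\mapsto h^2+\tr f_h(A)$ is continuous and increases to infinity. Let $\eta$ be the smallest $h\ge\delta$ at which it is at least $\kappa$. Write $f=f_\eta$ and $\psi=\eta^2+\tr f(A)$. Then
\begin{equation}\label{eq:psi}
\psi\ge\max\{\kappa,\eta^2\},\qquad\text{and}\qquad\psi=\kappa\ \text{ if }\eta>\delta.
\end{equation}
Put $z=\mu+\ii\eta$ and $R=\eta(A-z)^{-1}$, so that $R^*R=\im R=f(A)$. Define the complex symmetric $k\times k$ matrices
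\[
Y=\eta(M_{JJ}-z)-X^\top RX,\qquad Y_0=\E[Y\mid A],\qquad Z=Y+\eta N_{JJ}.
\]
Their imaginary parts are given by
\[
\Sigma:=-\im Y=-\im Z=\eta^2I+X^\top f(A)X,\qquad S:=-\im Y_0=\psi I+X_0^\top f(A)X_0.
\]
By the Schur complement formula, the two diagonal blocks of $\eta(M_n-z)^{-1}$ are
\begin{equation}\label{eq:schur}
R+RXZ^{-1}X^\top R\qquad\text{and}\qquad\eta^2Z^{-1}.
\end{equation}
Taking the imaginary part of the second, we obtain
\begin{equation}\label{eq:minor}
f(M_n)_{JJ}=\eta^2\im(Z^{-1})=\eta^2Z^{-1}\Sigma(Z^{-1})^*.
\end{equation}
We will compare the determinant of this matrix with
\[
W=\eta^{2k}\frac{\det S}{|\det Y_0|^2},
\]
which is a function of $A$. The comparison holds on the event
\[
\GG_J(\kappa)=\{\Gamma\le1/8,\ \|N_{JJ}\|_{\HS}^2\le k\kappa\},\qquad
\Gamma=\max\big\{\|S^{-1/2}(Y-Y_0)S^{-1/2}\|,\ \kappa^{-1/2}|\Xi^\top w|\big\}.
\]

\begin{lemma}\label{lem:good}
There are $c_0>0$ and $C_0\ge\max\{128,2/c_0\}$, depending only on $K$, such that for $\kappa\ge C_0k$,
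\[
\P(\Gamma>1/16\mid A)+\P(\|N_{JJ}\|_{\HS}^2>k\kappa)\le e^{-2c_0\kappa}.
\]
In particular, $\P(\GG_J(\kappa)^c\mid A)\le e^{-2c_0\kappa}\le1/2$.
\end{lemma}

\begin{proof}
Condition on $A$. Lemma \ref{lem:concentration} controls the first term in $\Gamma$, since $\|R\|_{\HS}^2\le\psi$ and $\psi\ge\kappa$. The $k$ coordinates of $\Xi^\top w$ are independent and $C$-subgaussian, so $\P(|\Xi^\top w|>\sqrt\kappa/16\mid A)\le2^ke^{-c\kappa}$. Finally, $\|N_{JJ}\|_{\HS}^2\le k\|N_{JJ}\|^2$, and \eqref{eq:opnorm} applies with $s=\sqrt\kappa$.
\end{proof}

\begin{lemma}\label{lem:compare}
On $\GG_J(\kappa)$ we have $\|Z^{-1}\|\le8/(7\kappa)$ and
\[
14^{-k}W\le\det f(M_n)_{JJ}\le14^kW.
\]
\end{lemma}

\begin{proof}
If $B$ is complex symmetric and $-\im B\succeq sI$ with $s>0$, then $|v^*Bv|\ge s|v|^2$ for all $v$, so $\|B^{-1}\|\le1/s$. Taking imaginary parts in the bound $\Gamma\le1/8$ gives $\frac78S\preceq\Sigma\preceq\frac98S$. It follows that $\|Y^{-1}\|$ and $\|Z^{-1}\|$ are at most $8/(7\psi)$.

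The matrix $S^{-1/2}Y_0S^{-1/2}$ has imaginary part $-I$, so its inverse has norm at most one. Therefore $\det Y/\det Y_0=\det(I+B)$ for some $B$ with $\|B\|\le1/8$. We conclude that both $\det\Sigma/\det S$ and $|\det Y/\det Y_0|$ lie in $[(7/8)^k,(9/8)^k]$.

For any $k\times k$ matrix $B$, the arithmetic-geometric mean inequality for singular values gives $|\det(I+B)|\le(1+\|B\|_{\HS}/\sqrt k)^k$. By \eqref{eq:psi}, the matrices $\eta Y^{-1}N_{JJ}$ and $-\eta Z^{-1}N_{JJ}$ have Hilbert--Schmidt norm at most $\frac87\sqrt k$. Hence $3^{-k}\le|\det Z/\det Y|\le3^k$. The lemma follows by inserting these three comparisons into $\det f(M_n)_{JJ}=\eta^{2k}\det\Sigma/|\det Z|^2$.
\end{proof}

We now define the weight
\[
\omega_J(\kappa)=28^k\,W\,\one\{\eta>\delta,\ |X_0^\top w|\le\sqrt\kappa/4\}.
\]
It depends on the noise only through $A$.

\begin{proposition}\label{prop:weights}
If $\kappa\ge C_0k$, then
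\[
\sum_{J\subset[n],\,|J|=k}\E\,\omega_J(\kappa)\le(C\kappa/k)^k.
\]
\end{proposition}

\begin{proof}
The function $f$ varies with $J$, so in this proof we denote it by $f^J$. Call $J$ \emph{active} if $\GG_J(\kappa)$ holds and $\omega_J(\kappa)>0$. By Lemmas \ref{lem:good} and \ref{lem:compare},
\begin{equation}\label{eq:active}
\E\,\omega_J(\kappa)\le2\,\E\big[\omega_J(\kappa)\one_{\GG_J(\kappa)}\big]\le2\cdot392^k\,\E\big[\det f^J(M_n)_{JJ}\,\one\{J\text{ active}\}\big].
\end{equation}
We bound the sum over active sets deterministically.

Let $J$ be active. By interlacing, any interval contains at most $k$ more eigenvalues of $M_n$ than of $A$. Integrating this over the superlevel sets of $f^J$ and using \eqref{eq:psi}, we get
\begin{equation}\label{eq:trace}
\tr f^J(M_n)\le\tr f^J(A)+k\le2\kappa.
\end{equation}
Next, $Rw=\ii w$ and $|X^\top w|\le\frac38\sqrt\kappa$. Testing the first block of \eqref{eq:schur} against $w$ gives
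\[
\eta\|(M_n-z)^{-1}\|\ge\big|\ii-(X^\top w)^\top Z^{-1}(X^\top w)\big|\ge1-\frac9{64}\cdot\frac87\ge\frac12.
\]
So some eigenvalue $\lambda_l$ of $M_n$ is within $2\eta$ of $\mu$. Since $\mu\in[\lambda_i,\lambda_{i+k}]$, we may take $i\le l\le i+k$. Assign $J$ to one such $l$. The function $g_{l,\eta}(x)=\eta^2/((x-\lambda_l)^2+\eta^2)$ then satisfies
\[
\tfrac19\,g_{l,\eta}\le f^J\le9g_{l,\eta}.
\]

For each $l$ that is used, let $\eta_l$ be the largest value of $\eta$ among the sets assigned to $l$, and put $\Phi_l=9g_{l,\eta_l}(M_n)$. Since $g_{l,\eta}$ increases with $\eta$, we have $f^J(M_n)\preceq\Phi_l$ for every $J$ assigned to $l$. Applying \eqref{eq:trace} to a set that attains $\eta_l$ gives $\tr\Phi_l\le162\kappa$. The principal $k\times k$ minors of $\Phi_l$ are nonnegative. Their sum is the $k$-th elementary symmetric function of its eigenvalues, which is at most $(\tr\Phi_l)^k/k!$. Hence
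\[
\sum_{J\text{ active}}\det f^J(M_n)_{JJ}\le(k+1)\frac{(162\kappa)^k}{k!}.
\]
Together with \eqref{eq:active}, this proves the proposition.
\end{proof}

\section{Structure of Clusters}

For an ordered tuple $J=(j_1,\dots,j_k)$, let $\CC_J$ be the event that $\CC$ holds and $J$ is admissible. We first record the constraints that $\CC_J$ places on the noise. One of them comes from removing rows one at a time, as in \cite{NTV,SW}.

Let $H_s$ be obtained from $M_n$ by deleting the rows and columns $j_1,\dots,j_s$, so that $H_0=M_n$ and $H_k=A$. For $1\le s\le k$, let $x_s$ be column $j_s$ of $H_{s-1}$ without its diagonal entry. It is independent of $H_s$. Let $Q_s$ be the orthogonal projection onto the span of the eigenvectors of $H_s$ with indices $i,\dots,i+k-s$. Its rank is $r_s=k+1-s$.

\begin{lemma}\label{lem:constraints}
On $\CC_J$ the following hold.
\begin{enumerate}[(i)]
\item Every $a\in\R^J$ extends to a vector $v\in\R^n$ with $|v|\le\sqrt{2kn}\,|a|$ and $|(M_n-\mu)v|\le\delta|v|$.
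\item $|X^\top w|\le\delta\sqrt{2kn}$.
\item $\sum_{s=1}^kr_s|Q_sx_s|^2\le16kn\delta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every $v$ in the range $V$ of $\Pi$ satisfies $|(M_n-\mu)v|\le\delta|v|$. For (i), extend $\Pi_{JJ}^{-1}a$ by zeros and apply $\Pi$. The resulting vector has $v_J=a$ and $|v|^2=a^\top\Pi_{JJ}^{-1}a$. Since $(A-\mu)w=0$, the inner product of $(M_n-\mu)v$ with $(w,0)$ equals $w^\top Xa$. This gives (ii).

For (iii), take the unit vector $v=\Pi_{s-1}e_{j_s}/\sqrt{\pi_s}\in V$. It vanishes at $j_1,\dots,j_{s-1}$, and $v_{j_s}=\sqrt{\pi_s}$. If $v'$ is its restriction to the coordinates of $H_s$, then
\[
|(H_s-\mu)v'+\sqrt{\pi_s}\,x_s|\le\delta.
\]
By interlacing, the eigenvalues of $H_s$ on the range of $Q_s$ lie in $[\lambda_i,\lambda_{i+k}]$, so $|Q_s(H_s-\mu)v'|\le\delta$. Thus $|Q_sx_s|^2\le4\delta^2/\pi_s$, and (iii) follows from admissibility.
\end{proof}

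\begin{lemma}\label{lem:dominate}
If $\kappa\ge128kn\delta^2$, then $\det\Pi_{JJ}\le\omega_J(\kappa)$ on $\CC_J\cap\GG_J(\kappa)$.
\end{lemma}

\begin{proof}
The eigenvalues $\lambda_i,\dots,\lambda_{i+k}$ are within $\delta\le\eta$ of $\mu$, so $\Pi\preceq2f(M_n)$. Lemma \ref{lem:compare} gives $\det\Pi_{JJ}\le28^kW$. It remains to check the indicator in $\omega_J$. By admissibility and \eqref{eq:minor},
\[
\frac1{2kn}\le\|\Pi_{JJ}\|\le2\eta^2\|Z^{-1}\|\le\frac{16\eta^2}{7\kappa},
\]
which forces $\eta>\delta$. By Lemma \ref{lem:constraints}(ii), $|X_0^\top w|\le\delta\sqrt{2kn}+\sqrt\kappa/8\le\sqrt\kappa/4$.
\end{proof}

The next proposition is our substitute for the union bound over $J$.

\begin{proposition}\label{prop:reduction}
Let $\EE$ be any event, let $\beta>0$, and let $\kappa_0\ge C_0k(1+n\delta^2)$. Suppose that for every ordered tuple $J$ and every $\kappa\ge\kappa_0$, almost surely
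\begin{align}
\P(\CC_J\cap\EE\mid A)&\le\beta,\label{eq:hyp1}\\
\P(\CC_J\cap\EE\cap\GG_J(\kappa)^c\mid A)&\le\beta e^{-c_0\kappa}.\label{eq:hyp2}
\end{align}
Then $\P(\CC\cap\EE)\le\beta(C\kappa_0/k)^k$. Moreover, \eqref{eq:hyp2} holds automatically if $e^{-c_0\kappa_0}\le\beta$.
\end{proposition}

\begin{proof}
The last statement follows from Lemma \ref{lem:good}. Put $\kappa_l=2^l\kappa_0$. By the same lemma, almost surely $\GG_J(\kappa_l)$ holds for some $l\ge0$. Applying Lemma \ref{lem:dominate} at the first such $l$, we find that on $\CC_J$,
\[
\det\Pi_{JJ}\le\omega_J(\kappa_0)+\sum_{l\ge1}\omega_J(\kappa_l)\one_{\GG_J(\kappa_{l-1})^c}.
\]
Each weight is a function of $A$. Conditioning on $A$ therefore gives
\[
\E\big[\det\Pi_{JJ}\,\one_{\CC_J\cap\EE}\big]\le\beta\,\E\,\omega_J(\kappa_0)+\beta\sum_{l\ge1}e^{-c_0\kappa_{l-1}}\E\,\omega_J(\kappa_l).
\]
Sum over ordered tuples, noting that each set occurs $k!$ times. By Lemma \ref{lem:sampling}, the left sides add up to at least $\frac12(k+1)!\,\P(\CC\cap\EE)$. Proposition \ref{prop:weights} now yields
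\[
\P(\CC\cap\EE)\le\beta\Big(\frac{C\kappa_0}k\Big)^k\Big(1+\sum_{l\ge1}2^{lk}e^{-c_02^{l-1}\kappa_0}\Big).
\]
Since $c_0\kappa_0\ge2k$, the series is at most $\sum_{l\ge1}2^le^{-2^l}\le1$.
\end{proof}

\section{Eigenvalue Gaps}

\subsection{The Construction}

\begin{proof}[Proof of Proposition \ref{prop:example}]
Let $m=\lfloor n/(k+1)\rfloor$ and $\Lambda=L/(2m)$. Choose disjoint sets $B_1,\dots,B_m\subset[n]$ of size $k+1$. Let $D$ be the diagonal matrix equal to $l\Lambda$ on $B_l$ and to zero on the remaining coordinates. Let $G$ be the adjacency matrix of the union of the complete graphs on the $B_l$. Set
\[
M=D-a_0G,\qquad N'=N_n-a_0G.
\]
Since $\|G\|=k$, we have $\|M\|\le L$ and $\|N'\|\le\|N_n\|+|a_0|k$. Also $M_n=D+N'$.

The block $N'_{B_lB_l}$ is a multiple of the identity with probability $p_k$, independently for different $l$. It suffices to show that $\Delta_k\le8\|N'\|^2/\Lambda$ whenever $N'_{B_lB_l}=aI$ for some $l$ and $a$.

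If $\Lambda\le4\|N'\|$, Weyl's inequality gives $\Delta_k\le2\|N'\|\le8\|N'\|^2/\Lambda$. Otherwise put $\lambda=l\Lambda+a$ and list $B_l$ last, so that
\[
M_n-\lambda=\begin{pmatrix}F&U\\U^\top&0\end{pmatrix},\qquad\|U\|\le\|N'\|,\qquad\|F^{-1}\|\le\frac1{\Lambda-2\|N'\|}\le\frac2\Lambda.
\]
The vectors $v=(-F^{-1}Uy,y)$ form a space of dimension $k+1$, on which
\[
|(M_n-\lambda)v|=|U^\top F^{-1}Uy|\le\frac{2\|N'\|^2}{\Lambda}|v|.
\]
By the min-max principle, $k+1$ eigenvalues of $M_n$ lie within $2\|N'\|^2/\Lambda$ of $\lambda$.
\end{proof}

\subsection{The Tail Bounds}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
We apply Proposition \ref{prop:reduction} with $\EE$ the whole space and
\[
\delta=\frac t{2kn},\qquad\beta=\rho(t)^{k(k+3)/2},\qquad\kappa_0=\max\{2C_0,(128K)^2\}\,k.
\]
Fix $J$ and condition on $A$. Choose a coordinate $j_0$ with $|w_{j_0}|\ge n^{-1/2}$. We claim that $\CC_J$ has probability at most $\beta$ even after conditioning on all rows of $\Xi$ other than row $j_0$.

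By Lemma \ref{lem:constraints}(ii), $\CC_J$ confines each of the $k$ entries of row $j_0$ to a fixed interval of radius $\delta n\sqrt{2k}\le t$. This has probability at most $\rho(t)^k$. Now fix that row as well. Suppose that two values $N_{JJ}$ and $N'_{JJ}$ of the remaining block give matrices $M_n$ and $M'_n$ that both satisfy $\CC_J$. The number $\mu$ is the same for both. Extend unit vectors $a,a'\in\R^J$ to $v,v'$ by Lemma \ref{lem:constraints}(i), applied to $M_n$ and $M'_n$ respectively. Then
\[
|\langle a',(N_{JJ}-N'_{JJ})a\rangle|=|\langle v',(M_n-\mu)v\rangle-\langle(M'_n-\mu)v',v\rangle|\le4kn\delta=2t.
\]
Thus $\CC_J$ confines each of the $k(k+1)/2$ independent entries of $N_{JJ}$ to an interval of radius $t$. This proves the claim, and hence \eqref{eq:hyp1}.

To prove \eqref{eq:hyp2}, let $\kappa\ge\kappa_0$. The bound $\|N_{JJ}\|_{\HS}^2\le K^2k^2\le k\kappa$ always holds. Let $\Xi'$ be $\Xi$ with row $j_0$ replaced by an independent copy, and define $X'$, $\Sigma'$ and $\Gamma'$ accordingly. Then $X=X'+e_{j_0}y^\top$ with $|y|\le2K\sqrt k\le\sqrt\kappa/64$, so $|S^{-1/2}y|\le1/64$. If $\Gamma'\le1/16$, then
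\[
\|RX'S^{-1/2}\|^2\le\|S^{-1/2}\Sigma'S^{-1/2}\|\le\frac{17}{16},
\]
and expanding $X^\top RX$ and $\Xi^\top w$ shows that $\Gamma\le\Gamma'+3/64+1/64^2\le1/8$. Hence $\GG_J(\kappa)^c\subset\{\Gamma'>1/16\}$. Given $A$, the latter event is determined by $\Xi'$, and it has probability at most $e^{-2c_0\kappa}$ by Lemma \ref{lem:good}. By the claim, $\P(\CC_J\mid A,\Xi')\le\beta$. This proves \eqref{eq:hyp2}, and Proposition \ref{prop:reduction} gives $\P(\CC)\le C^k\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:subgaussian}]
In this proof constants may depend on $\theta$ and the law of $\xi$. Choose $\rho(0)<\theta_1<\theta_2<\theta$, and let $b$ be given by Lemma \ref{lem:odlyzko} for $\theta_1$. Choose $\tau\in(0,1)$ and then $\eps\in(0,1)$ so small that
\[
e^{32b\eps^2/\tau}\,\theta_1^{1-\tau^2}\le\theta_2.
\]
Let $\delta=\eps k/\sqrt n$, fix $J$, and let $\mathcal S=\{s:r_s\ge\tau k\}$. Then $\sum_{s\in\mathcal S}r_s\ge(1-\tau^2)k^2/2$. On $\CC_J$, Lemma \ref{lem:constraints}(iii) gives
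\[
\sum_{s\in\mathcal S}|Q_sx_s|^2\le16\eps^2k^2/\tau.
\]
Lemma \ref{lem:odlyzko}, applied in the range of $Q_s$ to the vectors $Q_se_j$, shows that $\E[e^{-b|Q_sx_s|^2}\mid H_s]\le\theta_1^{r_s}$. The matrix $H_s$ determines $A$ and all $Q_{s'}x_{s'}$ with $s'>s$. We may therefore integrate over $x_1,x_2,\dots$ in turn, and Markov's inequality gives
\[
\P(\CC_J\mid A)\le e^{16b\eps^2k^2/\tau}\,\theta_1^{(1-\tau^2)k^2/2}\le\theta_2^{k^2/2}=:\beta.
\]
Take $\kappa_0=Ck^3$, with $C$ so large that $\kappa_0\ge C_0k(1+n\delta^2)$ and $e^{-c_0\kappa_0}\le\beta$. By Proposition \ref{prop:reduction},
\[
\P(\CC)\le(Ck^2)^k\theta_2^{k^2/2}\le C'\theta^{k^2/2}.\qedhere
\]
\end{proof}

\subsection{The Thresholds}

\begin{proof}[Proof of Theorem \ref{thm:signs}]
(a) Here $p_k=2^{-k(k+3)/2}$. For $k\le k_n-2$ we have $k(k+3)\le k_n^2-k_n$, so
\[
\lfloor n/(k+1)\rfloor\,p_k\ge\frac{2^{k_n/2}}{2k_n}\to\infty.
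\]
The claim follows from Proposition \ref{prop:example} and \eqref{eq:opnorm}.

(b) Since $\Delta_k$ increases with $k$, it suffices to take $k=2$. Let $d=\lfloor c_1n\rfloor$ for a small constant $c_1>0$. Let $\EE$ be the event that $\|M_n\|\le CL$ and that
\[
|(M_n)_{B^cB}\,y|\ge\tfrac12\sqrt n\,|y|\qquad\text{for all }B\subset[n]\text{ with }|B|=d\text{ and all }y\in\R^B.
\]
For a given $B$, Lemma \ref{lem:concentration} with $R=I$ and $\psi=n-d$ shows that this inequality fails with probability at most $e^{-c(n-d)}$. If $c_1$ is small, a union bound and \eqref{eq:opnorm} give $\P(\EE^c)\le e^{-cn}$ for large $n$.

Set $\sigma=c_2/L$ and $\delta=\sigma/\sqrt{32n}$, where $c_2>0$ is a small constant. Fix $i$ and $J$. For $s\in\{1,2\}$, call $H_s$ \emph{spread} if every unit vector $u$ in the range of $Q_s$ has at least $d-2$ coordinates of modulus at least $\sigma$. We claim that $H_1$ and $H_2$ are spread on $\CC\cap\EE$. Suppose that $u$ is a counterexample, and extend it by zeros. Choose $B$ of size $d$ containing $j_1,\dots,j_s$ and all $j$ with $|u_j|\ge\sigma$. Then $|u_{B^c}|\le\sigma\sqrt n\le c_2$, so $|u_B|\ge1/2$. Restricting the inequality $|(H_s-\mu)u|\le\delta$ to the rows in $B^c$ gives
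\[
\tfrac14\sqrt n\le|(M_n)_{B^cB}\,u_B|\le\delta+2\|M_n\|\sigma\sqrt n\le Cc_2\sqrt n,
\]
which is false for small $c_2$. This proves the claim.

On $\CC_J$, Lemma \ref{lem:constraints}(iii) gives $|Q_sx_s|\le\sigma$ for $s=1,2$. If $H_s$ is spread, Lemma \ref{lem:halasz} gives $\P(|Q_sx_s|\le\sigma\mid H_s)\le Cn^{-r_s/2}$. Since $r_1+r_2=3$, conditioning first on $H_1$ and then on $H_2=A$ yields $\P(\CC_J\cap\EE\mid A)\le Cn^{-3/2}$. Apply Proposition \ref{prop:reduction} with $\kappa_0=C\log n$ and sum over $i$ to obtain
\[
\P(\Delta_2\le\delta)\le Cn^{-1/2}\log^2n+e^{-cn}.
\]

(c) Let $k=\lceil k_n+C'\rceil$, so that $k^2-k_n^2\ge C'k$. Theorem \ref{thm:bounded} with $t=1/2$ and a union bound over $i$ give
\[
\P\Big(\Delta_k\le\frac1{4kn}\Big)\le C^k2^{-(k^2-k_n^2)/2}\le2^{-k}
\]
if $C'$ is a large enough constant. Larger $k$ follow by monotonicity.

(d) Apply Theorem \ref{thm:subgaussian} with $\theta=2^{-1/(1+\gamma)}$. Summing over $i$ and over $k\ge(1+\gamma)k_n$ bounds the failure probability by $O_\gamma(n2^{-(1+\gamma)k_n^2/2})=O_\gamma(n^{-\gamma})$.
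\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bits}]
We have $|\xi|\le\sqrt3$, so we may take $K=3$ for every $q$. Consecutive values of $\xi$ differ by $\sqrt{12/(q^2-1)}>2/q$, and hence $\rho(1/q)=1/q$. The upper bound is Theorem \ref{thm:bounded} with $t=1/q$, summed over $i$. Letting $L\to\infty$ in Proposition \ref{prop:example} shows that, for every $\delta>0$,
\[
\sup_M\P(\Delta_k\le\delta)\ge\tfrac12\min\big\{1,\lfloor n/(k+1)\rfloor q^{-k(k+3)/2}\big\}.
\]
This gives the lower bound. The last assertion is the case $k=1$ of these two estimates.
\end{proof}

\begin{thebibliography}{99}

\bibitem{APSSS} M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin. Matrix regularizing effects of Gaussian perturbations. \emph{Commun. Contemp. Math.} 19, 2017. arXiv:1509.01799.

\bibitem{AB} H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. \emph{SIAM J. Matrix Anal. Appl.} 34, 2013.

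\bibitem{Ball} K. Ball. Volumes of sections of cubes and related problems. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1376. Springer, 1989.

\bibitem{CJMS} M. Campos, M. Jenssen, M. Michelen and J. Sahasrabudhe. The least singular value of a random symmetric matrix. \emph{Forum Math. Pi} 12, 2024. arXiv:2203.06141.

\bibitem{ESY} L. Erd\H{o}s, B. Schlein and H.-T. Yau. Wegner estimate and level repulsion for Wigner random matrices. \emph{Int. Math. Res. Not.}, 2010.

\bibitem{GV} G. M. Graf and A. Vaghi. A remark on the estimate of a determinant by Minami. \emph{Lett. Math. Phys.} 79, 2007.

\bibitem{Halasz} G. Hal\'asz. Estimates for the concentration function of combinatorial number theory and probability. \emph{Period. Math. Hungar.} 8, 1977.

\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag. Determinantal processes and independence. \emph{Probab. Surv.} 3, 2006.

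\bibitem{JSS} V. Jain, A. Sah and M. Sawhney. On the smoothed analysis of the smallest singular value with discrete noise. \emph{Bull. Lond. Math. Soc.} 54, 2022. arXiv:2009.01699.

\bibitem{LVY} K. Luh, R. Vogel and A. Yu. Eigenvalue gaps of random perturbations of large matrices. arXiv:2211.00606, 2022.

\bibitem{Minami} N. Minami. Local fluctuation of the spectrum of a multidimensional Anderson tight binding model. \emph{Comm. Math. Phys.} 177, 1996.

\bibitem{Nguyen} H. H. Nguyen. Random matrices: overcrowding estimates for the spectrum. \emph{J. Funct. Anal.} 275, 2018. Theorem numbers refer to arXiv:1709.06682.

\bibitem{NTV} H. Nguyen, T. Tao and V. Vu. Random matrices: tail bounds for gaps between eigenvalues. \emph{Probab. Theory Related Fields} 167, 2017.

\bibitem{Odlyzko} A. M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. \emph{J. Combin. Theory Ser. A} 47, 1988.

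\bibitem{RVhw} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18, 2013.

\bibitem{RVsb} M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.}, 2015.

\bibitem{SW} Z. Song and H. Wang. The eigenvalue gap of inhomogeneous symmetric discrete random matrix. arXiv:2503.08139, 2025.

\bibitem{TVsmooth} T. Tao and V. Vu. Smooth analysis of the condition number and the least singular value. \emph{Math. Comp.} 79, 2010.

\bibitem{TVsimple} T. Tao and V. Vu. Random matrices have simple spectrum. \emph{Combinatorica} 37, 2017.

\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
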